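# THE COLOR-BALANCED SPANNING TREE PROBLEM WITH INTEGER WEIGHTS

Claude

*Autonomous unpublished manuscript*

Let the $m$ edges of a graph have weights in $\{0,\dots,W\}$ and belong to $p\ge 2$ disjoint categories (colors). We seek a spanning tree in which the weights of the heaviest and the lightest category differ as little as possible.

We give a deterministic algorithm with running time $(pW)^{O(p\log p)}m^{O(1)}$. The previous fixed-parameter bounds were $(pW)^{O(p^2)}m^{O(1)}$ and $2^{O(pW)}m^{O(1)}$. If randomization is allowed, categories whose nonzero weights are all equal need not be counted in the exponent.

*Keywords:* spanning tree, matroids, fixed-parameter algorithms, VC dimension

*AMS Subject Classification:* 05C05, 05C85, 68Q27, 90C27

## 1. INTRODUCTION

Let $G=(V,E)$ be a graph with $m$ edges, parallel edges being allowed. Let $E$ be divided into categories $S_1,\dots,S_p$, $p\ge2$, and let each edge have a weight $w(e)\in\{0,\dots,W\}$, $W\ge 1$. Write $\mathcal T(G)$ for the set of spanning trees and $w_i(T)$ for the total weight of $S_i\cap T$. We study the problem

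$$
\begin{array}{c}
f(T)=\max\limits_{1\le i\le p}w_i(T)-\min\limits_{1\le i\le p}w_i(T)\longrightarrow\min\\
T\in\mathcal T(G).
\end{array}\tag{1}
$$

With weights in binary, (1) is NP-hard already for $p=2$ (see [3]). Berežný and Lacko [3] solved the case of unit weights and constant $p$ in $O(m^2|V|^p)$ time. For unit weights the problem is in fact polynomial for arbitrary $p$, by results on fair allocation under submodular constraints [7, 8].

For unequal weights, three bounds follow from the literature. The determinant method of Barahona and Pulleyblank [2] takes $(mW)^{O(p)}$ time, so the degree in the size of the graph grows with $p$, as in [3]. Eisenbrand, Rohwedder and Węgrzycki [5] removed this dependence by a proximity theorem. Their algorithm, which is deterministic on graphs, gives $(pW)^{O(p^2)}m^{O(1)}$. Finally, (1) reduces to integer programs in $p(W+1)$ variables, for which the recent algorithm of [16] gives $2^{O(pW)}m^{O(1)}$. A similar quadratic exponent for integer programs with few equations and bounded variables was recently made linear in [4]. Those programs have no matroid constraint.

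In this paper we solve (1) deterministically in time

$$(pW)^{O(p\log p)}\,m^{O(1)}$$

(Theorem 5.1). All constants hidden in $O(\cdot)$ are absolute. For $W=p$, for example, the factor depending on the parameters drops from $2^{O(p^2)}$ to $2^{O(p\log^2p)}$. For very small weights, $W=O(\log^2p)$, the bound obtained from [16] remains at least as good.

Section 2 gives a test that finds a solution near a given vector. Sections 3–5 construct a short list of vectors to which it suffices to apply the test. This list replaces the proximity theorem and is the new part of the argument. Section 6 gives a randomized version whose exponent depends only on the number of categories with two or more different nonzero weights.

## 2. COLOR-BALANCED SPANNING TREES AND EXACT BASES

We take $G$ to be connected, with $|V|\ge2$, until the end of Section 6. Standard facts about matroids and submodular functions can be found in [13].

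Let $M$ be an integer matrix with $n$ linearly independent rows and encoding length $\langle M\rangle$. Suppose that its columns have categories and weights as above, and let $t\in\mathbb Z^p$. Consider the problem

$$\text{find a column basis }T\text{ of }M\text{ with }w_i(T)=t_i\text{ for }i=1,\dots,p.\tag{2}$$

To solve (1), it suffices to decide for all integers $0\le\lambda\le\mu\le mW$ whether some spanning tree has every $w_i(T)$ in $[\lambda,\mu]$, and to find one if so. For each $i$, attach $\mu-\lambda$ new pendant vertices to $G$, each by two parallel edges of category $i$ with weights 0 and 1. Let $M$ be the oriented incidence matrix of the new graph with one row deleted, and let $t=(\mu,\dots,\mu)$. Restricted to $E$, the solutions of (2) are exactly the required trees.

The *type* of a column is the pair (category, weight). Let $U$ be the set of all $N=p(W+1)$ possible types. For $X\subseteq U$, let $r(X)$ be the rank of the columns whose types lie in $X$. The *profile* of a set of columns is the vector counting its columns of each type. We write $y(X)=\sum_{u\in X}y(u)$, and $\chi$ denotes a unit vector. By Rado's theorem, the profiles of bases form the set

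$$B=\{y\in\mathbb Z^U:\ y(X)\le r(X)\text{ for all }X\subseteq U,\ y(U)=n\}.$$

Let $A$ be the $p\times N$ matrix whose column $(i,a)$ is $a\chi_i$. A profile $y\in B$ is *feasible* if $Ay=t$. A basis solves (2) if and only if its profile is feasible.

The first lemma uses the usual shortest-cycle argument from matroid intersection.

**Lemma 2.1.** Given a nonnegative $z\in\mathbb Z^U$ and an integer $\rho\ge1$, one can find in polynomial time a basis $T_0$ such that every $y\in B$ with $\|y-z\|_1\le\rho$ is the profile of a basis $T$ with $|T-T_0|\le2N\rho$.

*Proof.* By matroid intersection, find a largest independent set $I$ having at most $z(u)$ columns of each type $u$. Extend it to a basis $T_0$, with profile $z_0$.

Let $y$ be as in the statement. Deleting the surplus columns from a basis with profile $y$ shows that $|I|\ge n-\rho$. Since $z(U)\le n+\rho$, the profile of $I$ is within $\ell_1$-distance $2\rho$ of $z$ and within $\rho$ of $z_0$. Hence $\|y-z_0\|_1\le4\rho$.

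Choose a basis $T$ with profile $y$ and $|T-T_0|$ minimum. For $e\in T-T_0$ and $e'\in T_0-T$, let $C_{e,e'}$ be the coefficient of $e$ when $e'$ is expressed in the basis $T$. Exchanging some columns $e$ for equally many columns $e'$ gives a basis exactly when the corresponding submatrix of $C$ is nonsingular. In particular, $C$ is nonsingular.

For each nonzero $C_{e,e'}$, draw an arc from the type of $e$ to the type of $e'$. Suppose that this digraph has a directed cycle, possibly a loop. Take a shortest one, given by entries $(e_1,e_1'),\dots,(e_k,e_k')$. A nonzero entry $(e_l,e'_j)$ with $l\ne j$ would give a shorter cycle, so the submatrix on these rows and columns is diagonal. The corresponding exchange gives a basis with profile $y$ that is closer to $T_0$, a contradiction.

A nonzero term of $\det C$ selects $|T-T_0|$ arcs. In this selection, outdegree minus indegree at $u$ equals $y(u)-z_0(u)$. Being acyclic, the selected arcs split into $\|y-z_0\|_1/2\le 2\rho$ paths, each with fewer than $N$ arcs. □

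The following test adapts the aggregation of constraints in [5, Section 3.1] and the determinant method of [2].

**Lemma 2.2.** (*Check*$(z,\rho)$) For $z$ and $\rho$ as above, there is a deterministic procedure that either returns a solution of (2) or fails, in time $(N\rho)^{O(p)}\langle M\rangle^{O(1)}$. It does not fail if some feasible profile $y$ satisfies $\|y-z\|_1\le\rho$.

*Proof.* Compute $T_0$ by Lemma 2.1 and put $k=2N\rho$. It suffices to search for a solution $T$ with $|T-T_0|\le k$. Every basis within this distance satisfies $|w_i(T)-w_i(T_0)|\le kW$, so we may fail at once if $|t_i-w_i(T_0)|>kW$ for some $i$.

Otherwise put $Q=2kW+1$, and give a column $e$ of category $i$ the weight $\omega(e)=w(e)Q^{i-1}$. If $|T-T_0|\le k$, then $|w_i(T)-t_i|<Q$ for all $i$. Such a basis therefore solves (2) exactly when $\omega(T)=\sum_it_iQ^{i-1}$.

Let $\Delta$ be the diagonal matrix with entry $\zeta^{\omega(e)}$ for $e\in T_0$ and $\zeta^{\omega(e)}\eta$ for $e\notin T_0$, where $\zeta,\eta$ are variables. The Cauchy–Binet formula gives

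$$\det(M\Delta M^{\mathsf T})=\sum_{|T|=n}(\det M_T)^2\,\zeta^{\omega(T)}\eta^{|T-T_0|}.$$

No terms cancel, so the coefficients show whether the required basis exists. The degrees are at most $nWQ^{p-1}$ and $n$, and interpolation computes the polynomial within the stated time.

To find the basis, go through the columns and set a diagonal entry to zero whenever the answer stays positive. The remaining columns form a solution. □

## 3. STRUCTURE OF AN EXTREME FEASIBLE PROFILE

We begin with a property of submodular functions.

**Lemma 3.1.** Let $\sigma$ be a nonnegative submodular function on a ground set of at most $N$ elements, vanishing on the empty set and on the ground set. For a threshold $K>0$, write $u\to v$ if $\sigma(X)\ge K$ for every $X$ with $u\in X$, $v\notin X$. This relation is reflexive and transitive. If $X$ is *closed*, meaning that $u\in X$ and $u\to v$ imply $v\in X$, then $\sigma(X)\le N^2K$.

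*Proof.* Reflexivity is vacuous. A set containing $u$ but not $u'$ either contains $u$ but not $v$, or contains $v$ but not $u'$. This gives transitivity.

Let $X$ be closed, nonempty and proper. For $u\in X$ and $v\notin X$, choose $X_{uv}$ containing $u$ but not $v$ with $\sigma(X_{uv})<K$. Then $X=\bigcup_{u\in X}\bigcap_{v\notin X}X_{uv}$. By submodularity and nonnegativity, the value of $\sigma$ on a union or an intersection is at most the sum of its values on the members. □

The *classes* of the relation are the maximal sets in which $u\to v$ for all $u,v$. From now on put

$$L=4\lfloor\log_2(2p)\rfloor+6,\qquad K=L(2W)^L,\qquad\rho=N^3K.$$

Thus $K,\rho\le(pW)^{O(\log p)}$. Fix $c\in\mathbb Z^U$ whose coordinates are $1,K+1,\dots,(K+1)^{N-1}$. Then $c\cdot g\neq0$ for every nonzero integer vector $g$ with $\|g\|_\infty\le K$.

An *arc* is an ordered pair $\gamma=(u,v)$ of distinct types, and $d(\gamma)=\chi_u-\chi_v$. A list of arcs $\gamma_1,\dots,\gamma_l$, with repetitions allowed, is *reducing* if there are reals $\alpha_j\ge0$, not all zero, such that

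$$\sum_j\alpha_jAd(\gamma_j)=0,\qquad\sum_j\alpha_j\,c\cdot d(\gamma_j)\le0.\tag{3}$$

For the rest of this section assume that (2) is solvable, and let $y$ be a feasible profile minimizing $c\cdot y$. Put $\sigma(X)=r(X)-y(X)$, and let $\to$ be its relation with threshold $K$.

**Lemma 3.2.** A list of at most $L$ arcs $(u,v)$ with $u\to v$ that contains no directed cycle is not reducing.

*Proof.* Suppose that it is reducing. Then some extreme ray of the cone $\{\alpha\ge0:\sum_j\alpha_jAd(\gamma_j)=0\}$ satisfies (3). By Cramer's rule, this ray contains a nonzero integer vector $\alpha$ whose nonzero entries are, up to sign, minors of order less than $L$ of the matrix with columns $Ad(\gamma_j)$. (The empty minor is 1.) These columns have Euclidean norm at most $2W$, so Hadamard's inequality gives $\sum_j\alpha_j\le K$.

Put $g=\sum_j\alpha_jd(\gamma_j)$. As there is no directed cycle, $g\ne0$. Since $\|g\|_\infty\le K$, we get $c\cdot g<0$.

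Let $X\subseteq U$. If no arc of the list leaves $X$, then $g(X)\le0\le\sigma(X)$. Otherwise $g(X)\le K\le\sigma(X)$. Also $g(U)=0$ and $Ag=0$. Hence $y+g$ is feasible, contrary to the choice of $y$. □

Short lists are supplied by a standard ball-growing argument.

**Lemma 3.3.** A multigraph, possibly with loops, with at most $2p$ vertices and more than $6p$ edges has a connected subgraph with at most $L$ edges and with more edges than vertices.

*Proof.* Repeatedly delete a vertex incident with at most three edges. At most $6p$ edges disappear, so a nonempty graph remains, in which each vertex is incident with at least four edges.

Choose a root there. Let $R_j$ be the set of vertices within distance $j$ of it, and $E_j$ the set of edges having an end in $R_j$. Then $|E_j|\ge2|R_j|$. Put $J=\lfloor\log_2(2p)\rfloor$. If $|E_j|\le|R_{j+1}|$ held for all $j\le J$, we would have $|R_{J+1}|\ge2^{J+1}>2p$. Thus $|E_j|>|R_{j+1}|$ for some $j\le J$.

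At least two edges of $E_j$ then lie outside a breadth-first tree on $R_{j+1}$. Take two of them, together with the tree paths from their ends to the root. This subgraph has at most $4(J+1)+2=L$ edges, and one more edge than vertices. □

Regard an arc $(u,v)$ as an edge joining the categories of $u$ and $v$. The vector $Ad(u,v)$ vanishes outside these categories, which gives the following fact.

$(*)$ *If a list has more arcs than the number of categories it touches, then it becomes reducing after some of its arcs are reversed.*

Indeed, the vectors $Ad(\gamma_j)$ satisfy a nontrivial linear relation with coefficients $\beta_j$. Choose its sign so that $\sum_j\beta_j\,c\cdot d(\gamma_j)\le0$, and reverse the arcs with $\beta_j<0$.

Let $Z^*$ be the union of those classes of $\to$ that have at least two elements. Let $D^*$ be the set of arcs $(u,v)$ with $u\to v$ and $v\not\to u$. It is acyclic, so by Lemma 3.2 no list of at most $L$ of its arcs is reducing.

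A *tournament* $\tau$ is a set containing exactly one of any two opposite arcs. For $u\in U$ define

$$y_\tau(u)=r(X_u\cup\{u\})-r(X_u),\qquad\text{where }X_u=\{v:(u,v)\in\tau\}.$$

**Lemma 3.4.** We have $|Z^*|\le12p$. If a tournament $\tau$ contains $D^*$, then $|y_\tau(u)-y(u)|\le N^2K$ for every $u\notin Z^*$.

*Proof.* Choose a tree spanning each class. This forest on $U$ has at least $|Z^*|/2$ edges. If $|Z^*|>12p$, then by Lemma 3.3 and $(*)$, some set of at most $L$ of these edges can be directed so as to form a reducing list. This contradicts Lemma 3.2.

Let $u\notin Z^*$, and put $X'=\{v\ne u:u\to v\}$ and $X''=\{v:v\not\to u\}$. Since $\{u\}$ is a class and $D^*\subseteq\tau$, we have $X'\subseteq X_u\subseteq X''$. By transitivity, the sets $X'$, $X'\cup\{u\}$, $X''$ and $X''\cup\{u\}$ are closed. For $X=X'$ and $X=X''$, Lemma 3.1 therefore shows that

$$r(X\cup\{u\})-r(X)=y(u)+\sigma(X\cup\{u\})-\sigma(X)$$

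is within $N^2K$ of $y(u)$. By submodularity, $y_\tau(u)$ lies between these two values. □

The tournament in Lemma 3.4 need not be transitive.

## 4. A SMALL FAMILY OF TOURNAMENTS

We now construct a family of tournaments, one of which contains the unknown set $D^*$. We combine the one-inclusion predictor of Haussler, Littlestone and Warmuth [9] with the majority argument of Moran and Yehudayoff [12]. The use of such predictors and majorities to complete partially defined functions appears in [1]. What is specific to our problem is Lemma 4.2, which makes the number of votes independent of $W$.

A set family *shatters* a set if its intersections with that set include all subsets. Its *VC dimension* is the largest size of a shattered set. We identify sign vectors with sets and use two known results.

**(A)** [9] If $C\subseteq\{\pm1\}^s$ has VC dimension at most $\delta$, then the graph joining members of $C$ that differ in exactly one coordinate has an orientation with all outdegrees at most $\delta$.

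**(B)** [15], see also [12]. Let a family of subsets of a finite set have VC dimension at most $\delta$, where $\delta\ge1$. For every probability distribution on this set, there is a multiset of $O(\delta)$ points in which the relative frequency of each member of the family differs from its probability by at most $1/8$.

An orientation with the least maximum outdegree can be found by network flows in $2^{O(s)}$ time. We fix a deterministic rule for this, so that the orientation depends only on $C$.

Let $P$ be the set of arcs $(u,v)$ with $c(u)>c(v)$. For $\gamma\in P$, write $+\gamma$ for $\gamma$ and $-\gamma$ for its reverse. A map $h:P\to\{\pm1\}$ is identified with the tournament $\{h(\gamma)\gamma:\gamma\in P\}$.

Put $s=24p$. With a sequence $\Gamma=(\gamma_1,\dots,\gamma_s)\in P^s$ we associate a multigraph $H(\Gamma)$. For each category, list the ends of the arcs $\gamma_j$ that belong to it, in order of $j$ and with tails before heads. Cut this list into consecutive groups of 48, the last one possibly smaller. The groups are the vertices, and edge $j$ joins the groups containing the ends of $\gamma_j$. This multigraph has at most $p+2s/48=2p$ vertices, and its degrees are at most 48. It depends only on the categories of the ends.

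Let $C(\Gamma)$ consist of those $\varepsilon\in\{\pm1\}^s$ for which no list $(\varepsilon_j\gamma_j)_{j\in F}$ is reducing, where $F$ ranges over the connected sets of at most $L$ edges of $H(\Gamma)$. By Lemma 3.3 and $(*)$, any set of more than $6p$ coordinates contains a set $F$ on which some sign pattern is excluded. Hence $C(\Gamma)$ has VC dimension at most $6p$. We orient its graph as in (A).

A *sample* consists of a position $k\le s$ and pairs $(\gamma_j,\varepsilon_j)\in P\times\{\pm1\}$ for all $j\ne k$. It defines a tournament $h$ as follows. Given $\gamma\in P$, put $\gamma_k=\gamma$ and consider the two completions of $\varepsilon$ in coordinate $k$.

- If both lie in $C(\Gamma)$, then $h(\gamma)$ is coordinate $k$ of the head of the edge between them.
- If exactly one lies in $C(\Gamma)$, then $h(\gamma)$ is its coordinate $k$.
- Otherwise $h(\gamma)=+1$.

Let $\mathcal H$ be the set of these tournaments. There are at most $sN^{2s}$ samples, and (3) can be tested by linear programming. Thus $\mathcal H$ can be constructed in $N^{O(p)}$ time.

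**Lemma 4.1.** Let $D$ be a nonempty set of arcs such that no list of at most $L$ of them is reducing. There is a distribution on $\mathcal H$ under which each arc of $D$ belongs to the chosen tournament with probability at least $3/4$.

*Proof.* Let $\nu$ be any distribution on $D$. Draw $s$ arcs independently from $\nu$ and write them as $\varepsilon_j\gamma_j$ with $\gamma_j\in P$. Then $\varepsilon\in C(\Gamma)$.

Let $h_k$ be defined by the sample that omits position $k$. If $h_k(\gamma_k)\ne\varepsilon_k$, then an edge in direction $k$ leaves $\varepsilon$. This happens for at most $6p=s/4$ positions. So for some $k$ it has probability at most $1/4$. The $k$th draw is independent of the others. Fixing the others suitably, we obtain $h\in\mathcal H$ with $\nu(D\cap h)\ge3/4$.

Since $\nu$ was arbitrary, von Neumann's minimax theorem gives the claim. □

**Lemma 4.2.** The family of sets $\{h\in\mathcal H:\gamma\in h\}$, where $\gamma$ ranges over all arcs, has VC dimension $O(\log p)$.

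*Proof.* Fix a sample, with omitted position $k$ and tournament $h$. Fix also categories $i,i'$, possibly equal, and let $\gamma$ range over the arcs $((i,a),(i',b))\in P$. Put

$$\xi(\gamma)=(a,\,b,\,c\cdot d(\gamma))\in\mathbb R^3.$$

For any arc, write $\psi(\gamma)=(Ad(\gamma),\,c\cdot d(\gamma))\in\mathbb R^{p+1}$. On the arcs considered, $Ad(\gamma)=a\chi_i-b\chi_{i'}$, so $\psi(\gamma)$ is a fixed linear function of $\xi(\gamma)$.

The multigraph $H(\Gamma)$ is the same for all these $\gamma$. A connected set of at most $L$ edges is the edge set of a walk of length at most $2L$. Hence there are at most $2p\cdot49^{2L}$ such sets $F$, each with at most $2^L$ sign patterns.

Fix $F$ and a sign pattern $\varepsilon'$ on it. If $k\notin F$, or if the list for $F-\{k\}$ is already reducing, then whether the list for $F$ is reducing does not depend on $\gamma$. Otherwise it is reducing exactly when $-\varepsilon'_k\psi(\gamma)$ belongs to the cone generated by

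$$(0,\dots,0,1)\quad\text{and}\quad\varepsilon'_j\psi(\gamma_j),\ \ j\in F-\{k\}.$$

This cone has at most $L$ generators. It is therefore described by at most $p+1$ linear equations and $2^L$ linear inequalities.

Since $L=O(\log p)$, the set $C(\Gamma)$ is determined by the signs of at most $R=p^{O(1)}$ linear forms at $\xi(\gamma)$. The same holds for $h(\gamma)$, because the orientation depends only on $C(\Gamma)$.

Any $l$ linear forms on $\mathbb R^3$ have $O(l^3)$ sign patterns, zeros included. Suppose that $J$ tournaments are shattered. Counting the $p^2$ pairs of categories and the two directions of an arc, we get $2^J\le2p^2\cdot O((JR)^3)$. Thus $J=O(\log p)$. □

**Lemma 4.3.** In $N^{O(p\log p)}$ time one can construct a family $\mathcal F$ of tournaments, depending only on $p$ and $W$, with the following property. Every set $D$ of arcs that has no reducing list of length at most $L$ is contained in a member of $\mathcal F$.

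*Proof.* Let $J_0$ be a sufficiently large absolute constant times $\log_2 p$. For each nonempty multiset of at most $J_0$ members of $\mathcal H$, put its majority vote into $\mathcal F$, resolving ties as $+1$. This takes the stated time.

We may assume that $D\ne\emptyset$. Apply (B) to the distribution of Lemma 4.1 and the family of Lemma 4.2. We obtain a multiset of at most $J_0$ tournaments such that each arc of $D$ lies in at least $3/4-1/8>1/2$ of them. Their majority vote contains $D$. □

## 5. A COMPUTATIONAL COMPLEXITY IMPROVEMENT FOR ARBITRARY $p$

By Lemmas 3.4 and 4.3, some $\tau\in\mathcal F$ approximates all but $12p$ coordinates of $y$. We find suitable values for the others by integer programming. The errors in the known coordinates must not destroy feasibility, so we fix the nearly tight constraints exactly and leave a margin in the rest.

**Lemma 5.1.** (*Centers*$(\tau,Z)$) Given a tournament $\tau$ and a set $Z\subseteq U$ with $|Z|\le12p$, one can list $(NK)^{O(p)}$ nonnegative integer vectors in time $(NK)^{O(p)}\langle M\rangle^{O(1)}$ so that the following holds. If (2) is solvable, $\tau\supseteq D^*$ and $Z=Z^*$, then some listed vector is within $\ell_1$-distance $\rho$ of a feasible profile.

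*Proof.* If $Z=\emptyset$, list $y_\tau$ and apply Lemma 3.4. Otherwise put $\bar Z=U-Z$, and let $A_Z,A_{\bar Z}$ be the corresponding column submatrices of $A$. For every $X\subseteq Z$, compute by submodular function minimization

$$\varphi_\tau(X)=\min_{Y\subseteq\bar Z}\bigl(r(X\cup Y)-y_\tau(Y)\bigr).$$

Enumerate all choices of

- an ordered partition $Z_1,\dots,Z_l$ of $Z$, with $X_j=Z_1\cup\dots\cup Z_j$;
- integers $b_1,\dots,b_l$ with $|b_j-\varphi_\tau(X_j)|\le3N^2\rho$;
- a vector $t'\in\mathbb Z^p$ with $\|t'+A_{\bar Z}\,y_\tau|_{\bar Z}-t\|_\infty\le W\rho$.

There are $(NK)^{O(p)}$ choices. For each of them, look for $x\in\mathbb Z^Z$ satisfying

$$
\begin{array}{l}
x\ge0,\qquad A_Zx=t',\qquad x(X_j)=b_j\quad(j=1,\dots,l),\\
x(X)\le\varphi_\tau(X)-\rho\quad\text{for every }X\subseteq Z\text{ that is not a union of parts}.
\end{array}\tag{4}
$$

If a solution exists, take one and list $(x,y_\tau|_{\bar Z})$. Kannan's algorithm [11] solves an integer program with $k$ variables in time $k^{O(k)}$ times a polynomial in its size. Here $k\le12p$ and there are $2^{O(p)}$ constraints, which proves the time bound.

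Now let $\tau\supseteq D^*$ and $Z=Z^*$, with $y$ and $\sigma$ as in Section 3. Define $\varphi$ in the same way as $\varphi_\tau$, using $y$ in place of $y_\tau$. By Lemma 3.4,

$$\|y|_{\bar Z}-y_\tau|_{\bar Z}\|_1\le\rho,\qquad\text{and hence}\qquad|\varphi(X)-\varphi_\tau(X)|\le\rho\ \text{ for all }X\subseteq Z.\tag{5}$$

The function $\sigma'(X)=\varphi(X)-y(X)=\min_{Y\subseteq\bar Z}\sigma(X\cup Y)$ is nonnegative and vanishes on $\emptyset$ and $Z$. It is submodular, being a partial minimum of a submodular function. Apply Lemma 3.1 to $\sigma'$ with threshold $2\rho$, and number the classes $Z_1,\dots,Z_l$ so that each $X_j$ is closed.

Then $0\le\sigma'(X_j)\le2N^2\rho$. By (5), this partition together with $b_j=y(X_j)$ and $t'=A_Z\,y|_Z$ is one of the enumerated choices. A set $X$ that splits a class has $\sigma'(X)\ge2\rho$, and so $y(X)\le\varphi_\tau(X)-\rho$. Thus $y|_Z$ satisfies (4) for this choice.

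Let $x$ be the solution actually found. If $X$ is a union of parts, then $x(X)=y(X)\le\varphi(X)$. In particular $x(Z)=y(Z)$. For every other $X$ we have $x(X)\le\varphi_\tau(X)-\rho\le\varphi(X)$. By the definition of $\varphi$, the vector $(x,y|_{\bar Z})$ lies in $B$. It is feasible because $A_Zx=A_Z\,y|_Z$. By (5), it is within distance $\rho$ of the listed vector. □

The parts combine into the following algorithm.

**Algorithm $f$-SpanningTree$(p,W)$**

```
Input :   Graph G, categories S_1,...,S_p, weights in {0,...,W}.
Output :  A spanning tree T_opt minimizing f.
K0 :      T_opt := any spanning tree; construct F by Lemma 4.3
K1 :      for all integers 0 ≤ λ ≤ μ ≤ mW do
          begin
K2 :        form the instance of (2) for the interval [λ, μ]
K3 :        for each τ in F, each Z ⊆ U with |Z| ≤ 12p,
                and each z in Centers(τ, Z) do
K4 :          if Check(z, ρ) returns T and f(T ∩ E) < f(T_opt) then
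K5 :            T_opt := T ∩ E
          end
```

**Theorem 5.1.** Let $p\ge2$, $W\ge1$, and let all weights lie in $\{0,\dots,W\}$. Problem (2) can be solved deterministically in time $(pW)^{O(p\log p)}\langle M\rangle^{O(1)}$. Algorithm $f$-SpanningTree$(p,W)$ solves problem (1) in time $(pW)^{O(p\log p)}m^{O(1)}$.

*Proof.* For an instance of (2), call *Check*$(z,\rho)$ on every vector $z$ generated in step K3. Any basis returned is a solution.

Suppose that a solution exists. By Lemmas 3.2 and 4.3, some $\tau\in\mathcal F$ contains $D^*$. By Lemma 3.4, the set $Z^*$ is among those tried. Lemma 5.1 then gives a vector within distance $\rho$ of a feasible profile, and by Lemma 2.2 the call on this vector succeeds.

There are $N^{O(p\log p)}$ tournaments and $N^{O(p)}$ sets $Z$. For each pair, *Centers* and the ensuing calls of *Check* take $(NK)^{O(p)}\langle M\rangle^{O(1)}$ time. Since $N\le2pW$ and $K\le(pW)^{O(\log p)}$, the first claim follows.

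Step K1 produces $O(m^2W^2)$ instances, each of size polynomial in $m$, $p$ and $W$. One of them corresponds to the least and the greatest category weight of an optimal tree. This proves the second claim. □

**Remark 5.1.** Unless FPT = W[1], problem (1) has no algorithm with running time $g(p)(mW)^{O(1)}$ for a computable function $g$. Indeed, bin packing with unary sizes is W[1]-hard in the number $p$ of bins [10]. We may assume that the total size is at most $p$ times the capacity, and add unit items until equality holds. Take a path with one link for each item, and replace each link by $p$ parallel edges, one of each category, weighted by the size of the item. A packing exists exactly when the optimum of (1) is zero. We do not know whether the exponent $O(p\log p)$ can be lowered to $O(p)$.

## 6. FURTHER IMPROVEMENT

Call a category *uniform* if all its nonzero weights are equal. In the problem of [3] every category is uniform. Using randomization, we can merge all uniform categories into one, whatever their number and their weights.

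**Theorem 6.1.** Suppose that $q$ categories are not uniform and have weights in $\{0,\dots,W\}$, $W\ge1$. Let the other categories be uniform, with arbitrary nonnegative integer weights given in binary. Put $q'=q+2$. There is a randomized algorithm that always returns a spanning tree, returns an optimal solution of (1) with probability at least $1/2$, and runs in time $(q'W)^{O(q'\log q')}$ times a polynomial in the input length.

*Proof.* For a uniform category $i$, let $S_i'$ be its set of edges of nonzero weight, and let $a_i$ be this weight. Put $a_i=1$ if $S'_i=\emptyset$. Every category weight of a tree lies in $\{0,\dots,mW\}$ or has the form $ja_i$ with $0\le j\le m$. We try all intervals $[\lambda,\mu]$ whose ends are such numbers.

Fix an interval. Put $\mu'=\min\{\mu,mW\}$, and for uniform $i$ put

$$l_i=\lceil\lambda/a_i\rceil,\qquad u_i=\min\{\lfloor\mu/a_i\rfloor,\,|S_i'|\}.$$

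If some $l_i>u_i$, or if $q\ge1$ and $\lambda>\mu'$, then no tree fits the interval and we discard it. Otherwise attach $\mu'-\lambda$ pendant vertices for each nonuniform category, as in Section 2, and give these categories the target $\mu'$. Let $M$ be the resulting reduced incidence matrix, with $n$ rows.

For each uniform $i$, replace the columns of $S_i'$ by $u_i$ random linear combinations of them, with coefficients chosen independently and uniformly from $\{1,\dots,2n\}$. Give the first $l_i$ combinations weight 1 and the others weight 0. All these columns, together with the zero-weight edges of uniform categories, form one new category with target $\sum_il_i$. Add an empty category with target 0, so that there are $q'\ge2$ categories. If the new matrix has rank $n$, solve (2) for it by Theorem 5.1.

A solution must contain all random columns of weight 1. So the number $k_i$ of its random columns that come from $S_i'$ lies in $[l_i,u_i]$. By multilinearity of the determinant, each of them can in turn be replaced by some column of $S_i'$ while the determinant stays nonzero. The result is a basis of $M$ with exactly $k_i$ edges of $S_i'$. Its restriction to $E$ is a spanning tree with all category weights in $[\lambda,\mu]$.

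Conversely, suppose that such a tree $T$ exists. Extend it by pendant edges so that the nonuniform categories meet their targets. For each uniform $i$, replace $T\cap S_i'$ by the first $|T\cap S_i'|$ random columns of that category. These columns meet all targets. Their determinant is a polynomial of degree at most $n$ in the random coefficients. It is not identically zero, since one substitution gives back the extended tree. By the Schwartz–Zippel lemma [14], it is nonzero with probability at least $1/2$.

We return the best tree found, or any spanning tree if none is found. The previous paragraph, applied to the interval of an optimal tree, gives the success probability. The running time follows from Theorem 5.1. □

If $G$ is disconnected, spanning trees are replaced by maximal forests, and one row of the incidence matrix is deleted for each component. The bases of this matrix are the maximal forests, so Theorems 5.1 and 6.1 hold with the same proofs.
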